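# A Non-Asymptotic Lower Bound for the Multiplicative Gradient Algorithm with Step-Sizes and Multiplicative Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Started from the uniform portfolio, the multiplicative gradient (MG) algorithm solves the log-optimal investment problem with $n$ stocks to accuracy $\ln(n)/(T+1)$ in $T$ iterations. We show that for $\ln n\le T\le 10^{-7}n$, step-sizes and multiplicative momentum can improve this guarantee by at most a constant factor. On one explicit instance, every scheme that multiplies the iterate by nonnegative powers of the current and past gradients leaves a gap of $\Omega(\ln(n)/T)$. This holds for the last iterate and for every average of iterates, even if the powers are chosen in hindsight. For large $T$ and $T^4\le n\le e^T$, a bound that is weaker by a factor of $\ln T$ holds for a wider class of schemes, which includes entropic mirror descent.

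## 1 Introduction

We study the problem

$$(P):\qquad f^*:=\max_{x\in\Delta_n}\Big\{f(x):=\sum_{j=1}^m p_j\ln(a_j^\top x)\Big\},$$

where $\Delta_n$ is the probability simplex, the weights $p_j>0$ sum to one, and the vectors $a_j\in\mathbb R^n_+$ are nonzero with $\sum_j a_j>0$. We write $\delta(x):=f^*-f(x)$ for the optimality gap.

In log-optimal investment [1], $x$ is a portfolio of $n$ stocks, and $a_j$ lists their returns in a scenario of probability $p_j$. We will use this language throughout, although $(P)$ also arises in emission tomography [2] and in the estimation of mixture proportions.

Let $\mathbf 1$ be the all-ones vector and $\odot$ the entrywise product. Powers and quotients of vectors are also entrywise. The multiplicative gradient (MG) algorithm is

$$x^0=\mathbf 1/n,\qquad x^{t+1}=x^t\odot\nabla f(x^t).\tag{1}$$

Zhao [3, Theorem 1] proved that its last iterate and its average $\bar x^T:=(T+1)^{-1}\sum_{t=0}^Tx^t$ satisfy

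$$\max\{\delta(x^T),\ \delta(\bar x^T)\}\le \frac{\ln n}{T+1}.\tag{2}$$

Other derivations and extensions appear in [4, 5, 6], and [6] traces the rate back to Iusem [7].

One merit of (1) noted in [3] is that it has no step-size to select. We ask whether anything is lost by this: *would the algorithm be faster in the worst case if its step-sizes were selected perfectly?* The natural place for a step-size is the exponent of the gradient. We allow more, namely

$$x^0=\mathbf 1/n,\qquad x^{t+1}\propto x^t\odot\prod_{k=0}^{t}\nabla f(x^k)^{\eta_{t,k}},\qquad \eta_{t,k}\ge0,\tag{3}$$

where $\propto$ denotes normalization to $\Delta_n$. Let $\mathcal X_T$ be the set of all points that (3) can reach in at most $T$ iterations, over all choices of the exponents. For arbitrary $\eta_t,\theta_t\ge0$, this set contains the first $T$ iterates of each of the following methods.

- **Step-sizes:** $x^{t+1}\propto x^t\odot\nabla f(x^t)^{\eta_t}$, with any schedule or line search.
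- **Heavy-ball momentum:** $x^{t+1}\propto x^t\odot\nabla f(x^t)^{\eta_t}\odot(x^t/x^{t-1})^{\theta_t}$, with $x^{-1}=x^0$.
- **Nesterov extrapolation:** $z^{t+1}\propto x^t\odot\nabla f(x^t)^{\eta_t}$ and $x^{t+1}\propto z^{t+1}\odot(z^{t+1}/z^t)^{\theta_t}$, with $z^0=x^0$.

Indeed, by induction, each quotient above is proportional to a product of nonnegative powers of past gradients.

There are good reasons to expect a gain. For gradient descent on smooth convex functions, step-sizes alone improve the $O(1/T)$ rate to $O(T^{-1.27})$ [8]. The additive analogue of (3) contains Nesterov's $O(1/T^2)$ method [9]. Moreover, the obvious slow instance for (1), namely $m=1$ and $a_1=(1,1-\epsilon,\dots,1-\epsilon)$ with $\epsilon$ of order $\ln(n)/T$, is solved to any accuracy by a single long step.

Longer steps for $(P)$ have been studied for decades. Iusem [10] analyzed constant exponents, obtaining global convergence in $(0,1]$ and local convergence in $(1,2)$. Line searches, over-relaxation and exponentiated gradient updates were studied in [11, 12, 13]. The recent framework of Chu and Li [6] allows a constant exponent, and for $(P)$ it prescribes the exponent one. As for lower bounds, acceleration is known to be impossible over the class of relatively smooth functions [14], even when the reference function is the entropy [15]. Those results concern classes defined by a smoothness inequality and do not supply instances of $(P)$. We know of no earlier lower bound for (3) on $(P)$.

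In this work, we show that the expected gain does not exist in high dimension. Whenever $\ln n\le T\le10^{-7}n$, we give an instance on which every point in the convex hull of $\mathcal X_T$ has gap at least $10^{-6}\ln(n)/T$ (Theorem 1). Together with (2), this determines the worst-case rate of (3) in that range up to a constant factor, and the untuned algorithm (1) attains it. Theorem 2 treats more general multiplicative updates for large $T$ and $T^4\le n\le e^T$, at the cost of a factor of $\ln T$.

Our proofs show that each iteration deals with at most one new coordinate. This pattern is familiar from lower bounds for gradient methods [16] and for the Frank-Wolfe method [17]. Here, however, the data, the gradients and the iterates are all strictly positive. The restriction to one coordinate at a time is produced by the multiplicative update itself.

## 2 Lower Bound Analysis

Our instances consist of one likely scenario, indexed by $0$, and a set $J$ of rare scenarios in which a few stocks pay a bonus. It is convenient to describe a portfolio by the share of its value that each stock carries in the likely scenario.

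**Lemma 1.** *Let $a_0=c>0$ and $a_j=c\odot(\mathbf 1+b_j)$ with $b_j\ge0$ for $j\in J$. For $x\in\Delta_n$, define*

$$w:=\frac{c\odot x}{c^\top x},\qquad L_j:=1+b_j^\top w,\qquad \sigma:=p_0+\sum_{j\in J}\frac{p_j}{L_j}\in[p_0,1].$$

*Then*

$$f(x)=-\ln\Big(\sum_{i}\frac{w_i}{c_i}\Big)+\sum_{j\in J}p_j\ln L_j,\qquad \nabla_if(x)=\frac{c_i}{c^\top x}\Big(\sigma+\sum_{j\in J}\frac{p_jb_{ji}}{L_j}\Big).\tag{4}$$

*The map $x\mapsto w$ is a bijection of $\Delta_n$, and it sends a convex combination of points to a convex combination of their images.*

**Proof.** We have $a_j^\top x=(c^\top x)L_j$ and $\sum_iw_i/c_i=1/(c^\top x)$, which give (4). The inverse map is $x\propto w/c$. The image of $\sum_k\lambda_kx^k$ is the average of the images $w^k$ with weights proportional to $\lambda_kc^\top x^k$. $\square$

We now define the hard instance. Fix positive integers $n$ and $T$ with

$$\ell:=\ln n\le T\le10^{-7}n.\tag{5}$$

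In particular, $n\ge10^7$ and $T\ge\ell\ge16$. Set

$$\epsilon:=\frac{\ell}{180T},\qquad \beta:=\frac{\epsilon}{256},\qquad \mu:=\frac{\ell}{3T}.$$

The stocks and their returns in the likely scenario are as follows.

| Stock | Number of copies | Return $c_i$ |
|---|---|---|
| $U$ | $1$ | $1$ |
| $Y$ | $n':=n-T-3\ge n/2$ | $1/(1+\epsilon)$ |
| $W$ | $1$ | $1/32$ |
| $Z$ | $1$ | $e^{-\mu}$ |
| decoy $i\in[T]$ | $1$ each | $n^{-1-i/T}$ |

Let $w_Y$ denote the *total* share of the copies of $Y$. The rare scenarios are $J=\{*\}\cup[T]$, and we specify $b_j$ through $L_j$:

$$p_*=\beta,\qquad L_*=1+128\,w_Y+(60/\beta)\,w_W,$$

$$p_i=n^{-32},\qquad L_i=1+n^{29}w_Z+n^{35}w_i\qquad(i\in[T]).\tag{6}$$

The remaining probability $p_0$ is at least $0.99$, so $\sigma\in[0.99,1]$.

The roles of the stocks are as follows. A good portfolio needs a small holding in $W$. At first the copies of $Y$ make $W$ look bad, and $Z$ does the same to the decoys. These effects wear off only after the exponents have added up to order $T$. By then the decoys have fallen at different speeds, and their shares are far apart. Afterwards they climb back ahead of $W$. A decoy stops climbing only when a gradient is evaluated at a point where its share is not negligible. Since the shares sum to one, this can happen to only one new decoy per iteration.

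We first check that $W$ is needed.

**Lemma 2.** *If $x\in\Delta_n$ has $w_W\le1/n$, then $\delta(x)\ge\beta/7$.*

**Proof.** Consider the portfolio with $w_W=\beta/60$ and $w_U=1-\beta/60$. It has $L_*=2$, so (4) gives

$$f^*\ge\beta\,(\ln2-31/60)\ge\beta/6.$$

For the given $x$, since every $c_i\le1$, we have

$$\ln\Big(\sum_i\frac{w_i}{c_i}\Big)\ge\ln(1+\epsilon w_Y)\ge\frac{\epsilon w_Y}{2}=128\beta w_Y .$$

Also $\beta\ln L_*\le128\beta w_Y+60w_W$, and $\sum_{i\in[T]}p_i\ln L_i\le Tn^{-32}\ln(1+n^{35})\le1/n$. Hence $f(x)\le61/n$. By (5), $\beta=\ell/(46080\,T)\ge3400/n$. Therefore $f(x)\le\beta/42$, and the claim follows. $\square$

We measure growth relative to the stock $U$. For each stock $i$, define

$$r_i:=\ln\frac{\nabla_if(x)}{\nabla_Uf(x)},\qquad\text{and let}\qquad \rho:=\ln\Big(1+\frac{n^3}{\sigma(1+n^{29}w_Z)}\Big).$$

We call a decoy $i$ *quiet* at $x$ if $r_i\ge\ln c_i+\rho-3n^{-2}$. This means that its own share has almost no effect on its growth.

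**Lemma 3.** *At every $x\in\Delta_n$, the following hold.*

1. *$-\epsilon\le r_Y\le0$ and $-\mu\le r_Z\le-0.99\mu$.*
2. *$r_W\le\ln2$. If $w_Y\ge1/2$, then $r_W\le-\ln16$.*
3. *Every decoy satisfies $\ln c_i\le r_i\le\ln c_i+\rho$. It is quiet if $\rho\le3n^{-2}$ or $w_i\le n^{-37}$.*

**Proof.** From (4) and (6),

$$r_Y=\ln\frac{1+\epsilon/(2\sigma L_*)}{1+\epsilon},\qquad r_Z=-\mu+\ln\Big(1+\sum_{i\in[T]}\frac{n^{-3}}{\sigma L_i}\Big),$$

$$r_W=\ln\frac{1+60/(\sigma L_*)}{32},\qquad r_i=\ln c_i+\ln\Big(1+\frac{n^3}{\sigma L_i}\Big).$$

Recall that $\sigma\ge0.99$ and $L_j\ge1$. The sum in $r_Z$ is at most $n^{-2}\le\mu/100$, so part 1 holds. Part 2 holds because $L_*\ge65$ when $w_Y\ge1/2$.

The two bounds in part 3 follow from $L_i\ge1+n^{29}w_Z$. The lower one shows that $i$ is quiet if $\rho\le3n^{-2}$. If $w_i\le n^{-37}$, then $L_i\le(1+n^{-2})(1+n^{29}w_Z)$, and hence $r_i\ge\ln c_i+\rho-n^{-2}$. $\square$

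Now fix any run of (3), and let a superscript $t$ denote evaluation at $x^t$. Define

$$h_{t,k}:=\sum_{s=k}^{t-1}\eta_{s,k},\qquad H_t:=\sum_{k<t}h_{t,k},\qquad u_i^t:=\ln\frac{w_i^t}{w_U^t},$$

where $u_Y^t$ refers to a single copy of $Y$. Both $h_{t,k}$ and $H_t$ are non-decreasing in $t$, and (3) gives

$$u_i^t=\ln c_i+\sum_{k<t}h_{t,k}\,r_i^k .\tag{7}$$

The next lemma describes the run while the total exponent $H_t$ is small.

**Lemma 4.** *Suppose that $H_t\le90T$. Then $w_Y^t\ge1/2$ and $w_W^t\le1/n$. Moreover, $\rho^t\le3n^{-2}$ if $H_t\le69T$, and $w_i^t\le n^{-37}$ for all $i\in[T]$ if $H_t>69T$. In particular, every decoy is quiet at $x^t$.*

**Proof.** We use induction on $t$. Since $H_k\le H_t$, we may assume the statement for all $k<t$. By Lemma 3, for these $k$ we have $r_W^k\le r_Y^k\le0$ and $r_Z^k\le0$, and each decoy satisfies

$$r_i^k\le\begin{cases}-\ell+3n^{-2}\le-0.99\,\ell,&\text{if }H_k\le69T,\\[2pt] -\ell+\ln(1+n^3/0.99)\le2.01\,\ell,&\text{otherwise.}\end{cases}$$

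If $H_t\le69T$, only the first case occurs, and $u_i^t\le\ln c_i$ by (7).

If $H_t>69T$, let $s\le t$ be the first index with $H_s>69T$. Then $\sum_{k<s}h_{t,k}\ge H_s>69T$, and so $\sum_{s\le k<t}h_{t,k}<21T$. Consequently,

$$\ln w_i^t\le u_i^t\le\ln c_i+(-0.99\cdot69+2.01\cdot21)\,T\ell\le\ln c_i-26T\ell\le-37\ell .$$

In both cases, $u_i^t\le\ln c_i\le0$ holds for every stock. Thus $w_U^t\ge1/n$, and the stocks other than the copies of $Y$ have total share at most $(3+T/n)w_U^t\le4w_U^t$. On the other hand, $\epsilon H_t\le\ell/2$, so

$$w_Y^t/w_U^t\ge n'e^{-\epsilon(H_t+1)}\ge\sqrt n/4\ge4 .$$

This proves $w_Y^t\ge1/2$. Since $r_W^k\le r_Y^k$ for all $k<t$, we also get

$$w_W^t\le \frac{w_W^t}{w_Y^t}\le\frac{1+\epsilon}{32n'}\le\frac1n .$$

Finally, if $H_t\le69T$, then $\mu H_t\le23\ell$, and $w_Z^t\ge n^{-1}e^{-\mu(H_t+1)}\ge n^{-24}/2$. Hence $\rho^t\le n^3/(0.99\,n^5/2)\le3n^{-2}$. $\square$

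Once $H_t$ is large, the decoys can stop being quiet only one at a time.

**Lemma 5.** *For $0\le t<T$, every decoy $i>t$ is quiet at $x^t$.*

**Proof.** We again use induction on $t$. By Lemma 4 we may assume $H_t>90T$, so $t\ge1$. By the induction hypothesis, decoy number $t$ was quiet at $x^k$ for every $k<t$. Therefore Lemma 3 gives, for $i>t$ and $k<t$,

$$r_t^k-r_i^k\ge\ln\frac{c_t}{c_i}-3n^{-2}\ge\frac{\ell}{T}-3n^{-2}\ge\frac{\ell}{2T}.$$

The share of decoy $t$ is at most one, and $c_i\le c_t$. So (7) yields

$$\ln w_i^t\le u_i^t-u_t^t\le-\frac{\ell H_t}{2T}\le-45\,\ell .$$

By Lemma 3, decoy $i$ is quiet at $x^t$. $\square$

In particular, the last decoy is quiet at $x^0,\dots,x^{T-1}$. This is enough to keep $W$ small, which gives our main result.

**Theorem 1.** *Let $n$ and $T$ be positive integers with $\ln n\le T\le10^{-7}n$. On the instance above, which has $n$ stocks and $T+2$ scenarios and depends only on $n$ and $T$, we have:*

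1. *Non-ergodic bound: for all exponents $\eta_{t,k}\ge0$, the iterates of (3) satisfy $\min_{0\le t\le T}\delta(x^t)\ge10^{-6}\,\dfrac{\ln n}{T}$.*

2. *Ergodic bound: every $x\in\operatorname{conv}\mathcal X_T$ satisfies $\delta(x)\ge10^{-6}\,\dfrac{\ln n}{T}$.*

**Proof.** Fix a run of (3). We use $u_W^t-u_T^t/\ell$ as a potential, where the subscript $T$ refers to the last decoy. We claim that

$$r_W^k-r_T^k/\ell\le-1/4\qquad\text{for all }k<T.\tag{8}$$

If $H_k\le90T$, then $w_Y^k\ge1/2$ by Lemma 4. Lemma 3 gives $r_W^k\le-\ln16$ and $r_T^k\ge\ln c_T=-2\ell$, and (8) follows.

If $H_k>90T$, then (7) and Lemma 3 give $w_Z^k\le e^{-0.99\mu H_k}\le n^{-29.7}$. Hence $\rho^k\ge3\ell-0.01$. The last decoy is quiet at $x^k$ by Lemma 5, so

$$r_T^k\ge-2\ell+3\ell-0.01-3n^{-2}\ge0.99\,\ell .$$

Since $r_W^k\le\ln2$, (8) holds in this case too.

The potential starts at $2-\ln32<0$. By (7) and (8), for every $t\le T$,

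$$\ln w_W^t=\Big(u_W^t-\frac{u_T^t}{\ell}\Big)+\frac1\ell\ln w_T^t+\Big(1-\frac1\ell\Big)\ln w_U^t\le-\frac{H_t}{4}.$$

If $H_t>90T$, this gives $w_W^t\le e^{-T}\le1/n$. If $H_t\le90T$, the same bound holds by Lemma 4.

Thus $w_W\le1/n$ on $\mathcal X_T$, and by Lemma 1 also on $\operatorname{conv}\mathcal X_T$. Lemma 2 now shows that the gap on this set is at least $\beta/7=\ell/(322560\,T)$, which proves both parts. $\square$

A similar obstruction appears when the power function is replaced by another increasing function. For $R\ge1$, call $\phi:(0,\infty)\to(0,\infty)$ *$R$-regular* if there is some $\eta\ge0$ such that

$$\eta\,(s'-s)\le\ln\phi(s')-\ln\phi(s)\le R\eta\,(s'-s)\qquad\text{for all }\ \tfrac1{10}\le s\le s'\le40.\tag{9}$$

The size of $\eta$ is not restricted. The functions $s^\gamma$ and $e^{\gamma s}$ with $\gamma\ge0$ are $400$-regular, and so is $1-\gamma+\gamma s$ with $\gamma\in[0,1]$. The second of these gives entropic mirror descent. Consider the scheme

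$$x^0=\mathbf 1/n,\qquad x^{t+1}\propto x^t\odot\prod_{k=0}^t\phi_{t,k}\big(\nabla f(x^k)\big),\tag{10}$$

where each $\phi_{t,k}$ is an arbitrary $R$-regular function, applied entrywise.

**Theorem 2.** *Let $R\ge1$, and let $n$ and $T$ be integers with $T\ge10^{10}R$ and $T^4\le n\le e^T$. There is an instance of $(P)$ with $n$ stocks on which every convex combination $x$ of points reachable in at most $T$ iterations of (10) satisfies*

$$\delta(x)\ge10^{-7}\,\frac{\ln n}{R\,T\ln T}.$$

The proof is given in Appendix A.

**Remark 1.** Another common use of a step-size is the linear over-relaxation $x^{t+1}=x^t\odot\big(\mathbf 1+\eta_t(\nabla f(x^t)-\mathbf 1)\big)$ from $x^0=\mathbf 1/n$, where $\eta_t\ge0$ must keep the iterates positive. For this rule a lower bound is elementary. Let $n\ge10$, $T\ge\ln n$ and $\epsilon=\ln(n)/(100T)$. Take $m=1$ and $a_1=(1,1-\epsilon,\dots,1-\epsilon,1/4)$.

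The last coordinate stays the smallest, so $a_1^\top x^t\in[0.89,1]$. Positivity of that coordinate then forces $\eta_t<2$. Hence $x_1^t/x_2^t$ grows by a factor of at most $1+3\epsilon$ per iteration, and $x_1^t\le n^{0.03}/(n-2)\le1/2$ for $t\le T$. Every convex combination $x$ of these iterates has $\delta(x)\ge1-a_1^\top x\ge\epsilon/2$.

**Remark 2.** Theorems 1 and 2 are bounds for the schemes (3) and (10), not for all first-order methods. They do not cover negative exponents, safeguards that bound the coordinates from below, or gradients evaluated at arithmetic averages of iterates, as in accelerated Bregman methods [18]. They also leave open whether step-sizes help when $T$ is much larger than $n$, and whether the factor $\ln T$ in Theorem 2 can be removed. We have not optimized the constants.

## A Proof of Theorem 2

We use a simpler instance, in which the decoys themselves are needed in a good portfolio. Redefine

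$$N:=20T,\qquad \epsilon:=\frac{\ln n}{3200\,RT\ln T},\qquad \beta:=\frac{\epsilon}{256},\qquad p:=\frac{\beta}{N},\qquad \vartheta:=T^{-4},\qquad \bar H:=80N\ln T .$$

The assumptions give $\epsilon\le0.01$ and $\beta\ge1/(204800\,RT)$. It follows that

$$\frac1n\le\vartheta,\qquad \frac{16\vartheta}{p}\le\frac1{4N},\qquad R\epsilon\bar H=\frac{\ln n}{2}.\tag{11}$$

In the notation of Lemma 1, the stocks are:

- the stock $U$, with $c_U=1$;
- $n':=n-N-1\ge n/2$ copies of $Y$, with $c_Y=1/(1+\epsilon)$;
- the decoys $i\in[N]$, with $c_i=\frac14-\frac{i}{8N}\in[\frac18,\frac14)$.

The rare scenarios are $i\in[N]$, with probability $p$ each and

$$L_i=1+64\,w_Y+16\,w_i/p .$$

As before, $w_Y$ is the total share of the copies of $Y$, and $\sigma\in[0.99,1]$.

Let $G:=(c^\top x)\nabla f(x)$. By (4),

$$G_U=\sigma,\qquad 0\le G_U-G_Y\le\epsilon,\qquad G_i=c_i\,(\sigma+16/L_i)\quad(i\in[N]).$$

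Since $c^\top x\in[1/8,1]$, every entry of $\nabla f(x)$ lies in $[1/10,40]$.

Fix a run of (10), and let $\eta_{t,k}$ be the number associated with $\phi_{t,k}$ in (9). Define

$$h_{t,k}:=\sum_{s=k}^{t-1}\frac{\eta_{s,k}}{c^\top x^k},\qquad H_t:=\sum_{k<t}h_{t,k}.$$

If two individual stocks $i$ and $i'$ satisfy $G_i^k\ge G_{i'}^k$ for all $k<t$, then (9) gives

$$\sum_{k<t}h_{t,k}(G_i^k-G_{i'}^k)\le\ln\frac{w_i^t}{w_{i'}^t}-\ln\frac{c_i}{c_{i'}}\le R\sum_{k<t}h_{t,k}(G_i^k-G_{i'}^k).\tag{12}$$

**Step 1: if $H_t\le\bar H$, then $w_Y^t\ge1/2$ and $w_i^t\le1/n$ for all $i\in[N]$.** Assume this for all $k<t$. Then $G_i^k\le\frac14(1+\frac{16}{33})\le G_Y^k$ for these $k$. By (11) and (12),

$$\frac{w_i^t}{w_Y^t}\le\frac{1+\epsilon}{4n'}\le\frac1n,\qquad \frac{w_U^t}{w_Y^t}\le\frac{(1+\epsilon)\sqrt n}{n'}\le\frac{3}{\sqrt n}.$$

Since $N/n+3/\sqrt n\le1$, the statement holds for $t$.

**Step 2: for $t\le T$, we have $w_i^t\le\vartheta$ for every decoy $i>t$.** We use induction on $t$. By Step 1 we may assume $H_t>\bar H$, so $t\ge1$. For $k<t$, let $\kappa^k:=\sigma^k+16/(1+64w_Y^k)\ge0.99$. Then $G_i^k\le c_i\kappa^k$ for every decoy.

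The induction hypothesis gives $w_t^k\le\vartheta$, so (11) implies $G_t^k\ge c_t\kappa^k(1-\frac1{4N})$. For $i>t$, we obtain

$$G_t^k-G_i^k\ge\kappa^k\Big(\frac1{8N}-\frac1{16N}\Big)\ge\frac1{20N}.$$

By (12), $w_i^t\le w_i^t/w_t^t\le\exp(-\bar H/(20N))=\vartheta$.

**Step 3: the gap.** Let $x$ be as in the theorem. By Step 2 and Lemma 1, it has $w_i\le\vartheta$ for every decoy $i>T$. The number $s:=\sum_iw_i/c_i$, summed over all stocks, lies in $[1,8]$. Therefore

$$\ln s\ge\frac{s-1}{4}\ge\frac{\epsilon w_Y}{4}+\frac34\sum_{i\in[N]}w_i .$$

Also $\ln L_i\le64w_Y+\ln(1+16w_i/p)$ and $64\beta=\epsilon/4$. So (4) gives

$$f(x)\le\sum_{i\in[N]}\Big(p\ln\big(1+16w_i/p\big)-\frac34w_i\Big).$$

Each summand is at most $2.2p$, because $\max_{z\ge0}\{\ln(1+16z)-3z/4\}=\ln(64/3)-61/64<2.2$. For $i>T$, the summand is at most $16\vartheta\le p/(4N)$. Thus

$$f(x)\le2.2\,pT+p/4\le2.5\,pT=\beta/8 .$$

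On the other hand, take $w_i=p/16$ for all $i\in[N]$ and put the remaining share on $U$. Then every $L_i=2$, and (4) gives $f^*\ge\beta(\ln2-7/16)\ge\beta/4$. We conclude that

$$\delta(x)\ge\frac\beta8=\frac{\ln n}{6553600\,RT\ln T}.\qquad\square$$
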